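# A Short Proof of the Group Testing Guarantee for the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

*"Why do so few tests suffice to value every data point?"* Jia et al. showed that their group testing algorithm approximates the Shapley values of $N$ data points in $l_2$ norm with $\mathcal O(N(\log N)^2)$ utility evaluations. Their proof, like its later simplification by Wang and Jia, controls all pairwise differences of values. In this paper, we give a short, self-contained proof that estimates no pairwise difference. It needs neither a union bound nor a quoted exponential tail inequality. It applies to the unchanged algorithm, implies the explicit bounds proved in both papers, and improves the number of evaluations to $\mathcal O(N\log N)$.

## 1 Introduction

The Shapley value (SV) [1] divides the utility of a machine learning model among the users who supplied its training data. Its definition involves exponentially many subsets, and evaluating one subset may mean training a model. The standard guarantee for permutation sampling [2] costs $\mathcal O(N^2\log N)$ evaluations for $N$ users.

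The main theorem of Jia et al. [3, Theorem 3] lowers this cost to $\mathcal O(N(\log N)^2)$ for every bounded utility. Their algorithm tests random groups of users, estimates the difference between every two values, and recovers the values from a feasibility problem. The simplest earlier proof of this theorem that we know is due to Wang and Jia [4]. Both proofs follow the algorithm stage by stage. In this paper, we ask whether the analysis has to pass through the differences at all.

**Table 1: Summary of the three proofs.** The last row is for fixed accuracy, confidence and utility range.

| | Jia et al. [3] | Wang and Jia [4] | This paper |
|---|---|---|---|
| Mean | Formula for SV differences, then a second binomial identity | Same as [3] | Read off the definition of the SV |
| Second moment | Probability that a test separates two users; law of total variance | Probability that a test separates two users | Variance of one Bernoulli variable |
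| Feasibility problem | Contradiction on a high-probability event | Same as [3] | One deterministic identity |
| Tail bound | Bennett's inequality (quoted); union bound over pairs | Same as [3] | Derived from Jensen's and Markov's inequalities |
| Tests | $\mathcal O(N(\log N)^2)$ | $\mathcal O(N(\log N)^2)$ | $\mathcal O(N\log N)$ |

**Theoretical Contribution.** Our proof rests on two observations. First, the estimated differences are always exactly consistent with one another. The feasibility problem therefore has an explicit solution, which is a sample mean, and every other solution lies close to it. Second, the squared $l_2$ error is proportional to an *average* over users, so convexity reduces its analysis to that of a single user. Table 1 shows what these observations replace. The whole proof is Appendix A, and Appendix B checks that it implies the earlier bounds.

**Practical Contribution.** An existing implementation can certify the same accuracy with fewer tests, by a factor of order $\log N$, whichever feasible point its solver returns.

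## 2 Related Work

The closest work is the note of Wang and Jia [4]. It shortens the variance calculation of [3] and improves the constants. It also proposes a modified algorithm in which a dummy player replaces the feasibility problem. Both of its bounds have order $N(\log N)^2$.

The sample mean in our proof is a known estimator. It is the unbiased KernelSHAP of Covert and Lee [5], in the closed form found by Fumagalli et al. [6, Section 4.2]. The representation (7) of the SV, which we reprove, is also in [6].

Other estimators with nearly linear cost are analyzed in [7, 8, 9]. Li, Yu and Low [10] proved the rate $\mathcal O(\epsilon^{-2}N\log N\log(1/\delta))$ for unbiased KernelSHAP when $|U|\le1$ and $\epsilon\le\sqrt N$. With a different sampling distribution they also removed the factor $\log N$. Thus the rate for this sample mean, and the insight that a union bound wastes a logarithm, are theirs. Their argument uses a concentration inequality for random vectors, based on [11]. Ours needs only a scalar calculation and covers every $\epsilon>0$, as the theorem of [3] requires.

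The probabilistic devices are classical. The scalar calculation is the one in the usual proof of Bennett's inequality [12]. The hyperbolic cosine of a norm is used by Pinelis and Sakhanenko [13], and applying Jensen's inequality across dependent coordinates is a standard trick. Our contribution is to combine these ideas into a direct proof for the algorithm of [3].

## 3 Problem Formulation

Let $I=\{1,\dots,N\}$ be a set of $N\ge2$ users. A utility function $U$ assigns a real number to each $S\subseteq I$, with $U(\emptyset)=0$. We assume only that $|U(S)|\le r$ for some $r>0$. Since $U(\emptyset)=0$, this holds whenever $U$ has range $r$, as in [3]. The SV of user $i$ is

$$
s_i=\sum_{S\subseteq I\setminus\{i\}}\frac{U(S\cup\{i\})-U(S)}{N\binom{N-1}{|S|}}. \tag{1}
$$

For $\epsilon>0$ and $0<\delta<1$, a random vector $\hat s$ is an *$(\epsilon,\delta)$-approximation* to the SV if $P[\|\hat s-s\|_2\le\epsilon]\ge1-\delta$. Throughout, we write

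$$
Z=2\sum_{k=1}^{N-1}\frac1k,\qquad u=\frac{\epsilon}{2r\sqrt N},\qquad h(x)=(1+x)\log(1+x)-x .
$$

## 4 SV Estimation by Group Testing

### 4.1 Baseline: The Pairwise Analysis

We first recall the algorithm. The size of a tested group has the distribution

$$
q(k)=\frac1Z\Big(\frac1k+\frac1{N-k}\Big)=\frac{N}{Z\,k(N-k)},\qquad k=1,\dots,N-1. \tag{2}
$$

> **Algorithm 1** (Jia et al. [3]).
>
> 1. Independently for $t=1,\dots,T$, draw $k_t\sim q$ and a uniformly random set $S_t\subseteq I$ of size $k_t$. Put $\beta_{ti}=\mathbf 1[i\in S_t]$.
> 2. Compute $\Delta U_{ij}=\frac ZT\sum_{t=1}^TU(S_t)(\beta_{ti}-\beta_{tj})$ for $i,j\in I$.
> 3. Return any solution $\hat s$ of the feasibility problem
>
> $$\sum_{i}\hat s_i=U(I),\qquad |\hat s_i-\hat s_j-\Delta U_{ij}|\le\frac{\epsilon}{2\sqrt N}\quad\text{for all } i,j. \tag{3}$$

The guarantee in [3] is expressed through the quantities

$$
q_{tot}=\frac{N-2}{N}q(1)+\sum_{k=2}^{N-1}q(k)\Big[1+\frac{2k(k-N)}{N(N-1)}\Big],
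$$

$$
B=(1-q_{tot}^2)\,h\Big(\frac{\epsilon}{Zr\sqrt N(1-q_{tot}^2)}\Big).
$$

It states that $T\ge\frac8B\log\frac{N(N-1)}{2\delta}$ tests give an $(\epsilon,\delta)$-approximation. The proofs in [3, 4] show that all the $\Delta U_{ij}$ are simultaneously close to $s_i-s_j$, and then study (3) on that event.

### 4.2 Centering-Based Approach

We compare each user with the average user. Averaging $\Delta U_{ij}$ over $j$ replaces $\beta_{tj}$ by $k_t/N$, which suggests defining

$$
X_{ti}=\frac{U(S_t)}{r}\Big(\beta_{ti}-\frac{k_t}{N}\Big),\qquad
\tilde s_i=\frac{U(I)}N+\frac{Zr}{T}\sum_{t=1}^TX_{ti}. \tag{4}
$$

The vector $\tilde s$ solves (3) with no error in any constraint. The weights (2) make it unbiased. They are also inversely proportional to the variance of $\beta_{ti}$ given $k_t$, so its second moment is easy to bound. This leads to the following theorem. All proofs are in the appendices.

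**Theorem 1.** *Problem (3) always has a solution. With probability at least $1-2e^{-Th(u)/Z}$, all of its solutions satisfy $\|\hat s-s\|_2\le\epsilon$. In particular, Algorithm 1 returns an $(\epsilon,\delta)$-approximation to the SV whenever*

$$
T\ge\frac{Z}{h(u)}\log\frac2\delta. \tag{5}
$$

To read off the complexity, note that $h(0)=h'(0)=0$ and $h''\ge1/2$ on $[0,1]$, so $h(u)\ge u^2/4$ for $u\le1$. Also $Z\le2(1+\log N)$. Hence, for $\epsilon\le2r\sqrt N$, it suffices that

$$
T\ge\frac{32\,r^2N(1+\log N)}{\epsilon^2}\log\frac2\delta .
$$

The algorithm evaluates the utility $T+1$ times, so $\mathcal O(N\log N)$ evaluations are enough.

### 4.3 Recovering the Earlier Bounds

Each condition below implies (5).

**Corollary 2.** *Algorithm 1 returns an $(\epsilon,\delta)$-approximation to the SV under any one of the following conditions.*

*(a) The bound stated in [3, Theorem 3], where for $N=2$ we require $\delta\le2^{-1/3}\approx0.79$:*

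$$T\ge\frac8B\log\frac{N(N-1)}{2\delta}.$$

*(b) The bound derived in the proof of that theorem [3, Appendix C]:*

$$T\ge\frac4B\log\frac{2N(N-1)}{\delta}.$$

*(c) The bound of [4], stated there for $r=1$:*

$$T\ge\frac{\log(N(N-1)/\delta)}{(1-q_{tot})\,h\big(\frac{\epsilon}{2Zr\sqrt N(1-q_{tot})}\big)}.$$

Some restriction in (a) is unavoidable. The statement printed in [3] is false when $N=2$ and $\delta$ is close to $1$, as Appendix C shows. The bounds actually derived in [3, 4] are (b) and (c), and we obtain both without any restriction.

## 5 Conclusion

The output of the group testing algorithm always lies within $\epsilon/2$ of an unbiased sample mean. Its guarantee then follows from two moments of one bounded random variable, together with convexity. The pairwise differences play no part in the probabilistic analysis, and dropping them also removes one logarithm from the bound.

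## Appendix A. Proof of Theorem 1

**Theorem 1.** *Problem (3) always has a solution. With probability at least $1-2e^{-Th(u)/Z}$, all of its solutions satisfy $\|\hat s-s\|_2\le\epsilon$.*

*Proof.* **Every solution is close to $\tilde s$.** By (4), $\sum_i\tilde s_i=U(I)$ and $\tilde s_i-\tilde s_j=\Delta U_{ij}$, so $\tilde s$ solves (3). Any solution $\hat s$ has the same sum as $\tilde s$, and therefore

$$
|\hat s_i-\tilde s_i|=\Big|\frac1N\sum_{j}(\hat s_i-\hat s_j-\Delta U_{ij})\Big|\le\frac{\epsilon}{2\sqrt N}. \tag{6}
$$

Thus $\|\hat s-\tilde s\|_2\le\epsilon/2$, and it remains to bound $P[\|\tilde s-s\|_2>\epsilon/2]$.

**Two moments.** In (1), the coefficient of $U(I)$ is $1/N$. For a set $S$ of size $k\in\{1,\dots,N-1\}$, the coefficient of $U(S)$ is

$$
\frac1{N\binom{N-1}{k-1}}=\frac1{k\binom Nk}\ \text{ if } i\in S,\qquad
\frac{-1}{N\binom{N-1}{k}}=\frac{-1}{(N-k)\binom Nk}\ \text{ if } i\notin S .
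$$

By (2), in both cases this equals $Z\,\frac{q(k)}{\binom Nk}\big(\mathbf 1[i\in S]-\frac kN\big)$. Since $q(k)/\binom Nk=P[S_t=S]$, we get

$$
s_i=\frac{U(I)}N+Zr\,\mathbb E X_{ti}. \tag{7}
$$

Clearly $|X_{ti}|\le1$. Given $k_t=k$, the variable $\beta_{ti}$ is Bernoulli with mean $k/N$, so

$$
\mathbb EX_{ti}^2\le\sum_{k=1}^{N-1}q(k)\frac{k(N-k)}{N^2}=\frac{N-1}{NZ}\le\frac1Z. \tag{8}
$$

**The tail.** Let $Y_i=\sum_t(X_{ti}-\mathbb EX_{ti})$ and $R=\big(\frac1N\sum_iY_i^2\big)^{1/2}$. By (4) and (7), $\|\tilde s-s\|_2=Zr\sqrt N\,R/T$, which exceeds $\epsilon/2$ exactly when $R>Tu/Z$.

Put $\lambda=\log(1+u)$ and $\psi=e^\lambda-1-\lambda$. For $|x|\le1$, the exponential series gives $e^{\lambda x}\le1+\lambda x+\psi x^2$. With (8) and $1+y\le e^y$, this gives $\mathbb Ee^{\pm\lambda X_{ti}}\le e^{\pm\lambda\mathbb EX_{ti}+\psi/Z}$. The tests are independent, so

$$
\mathbb Ee^{\pm\lambda Y_i}\le e^{T\psi/Z}\qquad\text{for every } i. \tag{9}
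$$

Jensen's inequality gives $R^{2m}\le\frac1N\sum_iY_i^{2m}$ for every integer $m\ge1$. The series of $\cosh$ has only even powers, with positive coefficients. Hence, by (9),

$$
\mathbb Ee^{\lambda R}\le2\,\mathbb E\cosh(\lambda R)\le\frac2N\sum_i\mathbb E\cosh(\lambda Y_i)\le2e^{T\psi/Z}.
$$

Finally, $\lambda u-\psi=h(u)$, so Markov's inequality yields

$$
P[R>Tu/Z]\le2e^{-T(\lambda u-\psi)/Z}=2e^{-Th(u)/Z}.\qquad\blacksquare
$$

## Appendix B. Proof of Corollary 2

**Corollary 2.** *Under any one of conditions (a), (b) and (c) of Section 4.3, Algorithm 1 returns an $(\epsilon,\delta)$-approximation to the SV.*

*Proof.* The first term in the definition of $q_{tot}$ is the $k=1$ case of the summand that follows it. Hence, by (2),

$$
1-q_{tot}=\sum_{k=1}^{N-1}q(k)\frac{2k(N-k)}{N(N-1)}=\frac2Z .
$$

In particular $q_{tot}\ge0$, because $Z\ge2$. Since $h$ is convex and $h(0)=0$, we have $c\,h(u/c)\le h(u)$ for all $c\ge1$. Taking $c=1+q_{tot}$ gives

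$$
B=\frac{2c}{Z}\,h(u/c)\le\frac{2h(u)}Z.
$$

Taking $c=2$ shows that the denominator in (c) is $\frac2Zh(u/2)\le h(u)/Z$. So under (a), (b) and (c), respectively, $Th(u)/Z$ is at least

$$
4\log\frac{N(N-1)}{2\delta},\qquad 2\log\frac{2N(N-1)}\delta,\qquad \log\frac{N(N-1)}\delta .
$$

The last two are always at least $\log(2/\delta)$. So is the first if $N\ge3$, or if $N=2$ and $\delta^3\le1/2$. Thus (5) holds, and Theorem 1 applies. $\blacksquare$

## Appendix C. The Two-User Exception

Take $N=2$, $r=\epsilon=1$, $T=1$, and $U(S)=1$ for every nonempty $S$. Then $s=(\frac12,\frac12)$, $Z=2$ and $\Delta U_{12}=\pm2$. Every solution of (3) satisfies

$$
\|\hat s-s\|_2=\frac{|\hat s_1-\hat s_2|}{\sqrt2}\ge\sqrt2-\frac14>\epsilon,
$$

so the algorithm fails with probability $1$. However, the threshold in (a) equals $\frac8B\log\frac1\delta$, which is below $1$ when $\delta$ is close enough to $1$. For $N=2$, condition (a) therefore needs an upper bound on $\delta$.
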